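\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\title{A Dini threshold for the noise gain of underdetermined differential-algebraic systems with Lipschitz outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

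\begin{document}
\maketitle

\begin{abstract}
We consider state estimation from fewer outputs than the system has free variables. Trajectories are assumed to be bounded, with speed bounded above and away from zero, and with a velocity that has a given concave modulus of continuity~$\omega$. Errors are measured in the maximum norm. If $\omega$ satisfies the Dini condition, then for every $\gamma>1$ we construct a single scalar output with Lipschitz constant one, independent of the system, from which the whole state is recovered with an error of at most $\gamma$ times the noise amplitude, once this amplitude is small enough. We prove a converse for linear differential-algebraic systems and for a class of Lipschitz systems described by the Wong limit, provided that such a trajectory exists and the a priori bounds are wide enough. For these systems the optimal small-noise gain is one if the Dini condition holds and infinite otherwise. With continuously differentiable outputs it is always infinite.
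\end{abstract}

\section{Introduction}

Models of circuits, mechanisms and chemical processes are assembled from balance equations and component laws, which leads to \emph{differential-algebraic equations} (DAEs), see~\cite{KM06}. If a component law or a source is unknown, then an equation is missing and some variables of the model are free. Measurements have to supply the missing information. In the present paper we ask how many outputs are needed for this, and how accurate the state estimate can be when the outputs are noisy.

For linear systems the first question has a classical answer: there must be at least as many outputs as free variables or unknown inputs, cf.~\cite{BR17,Ha83}. Observer designs for DAEs with Lipschitz, monotone or incrementally quadratic nonlinearities~\cite{Be19,GTD18,LH06,ST26} rest on rank conditions and matrix inequalities for the linear part. Berger and Lanza~\cite{BL20} unified several of these designs. They state $n\le l+p$ as a necessary condition for their state estimator, where $n$, $l$ and $p$ are the numbers of states, equations and outputs, and adopt it as a standing assumption.

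A different line of work begins with Aeyels~\cite{Ae81} and Takens~\cite{Ta81}, who showed that one output generically suffices for a smooth autonomous system. Gauthier and Kupka~\cite{GK96} treated systems with known inputs and more outputs than inputs. In these results only a finite-dimensional initial value is unknown. Free variables, in contrast, are unknown functions of time.

We show that for Lipschitz outputs the counting condition is replaced by a regularity condition. We consider bounded trajectories whose speed is bounded above and away from zero and whose velocity has modulus of continuity $\omega$, up to a constant. The \emph{noise gain} of an output is the smallest achievable ratio of worst-case estimation error to noise amplitude, in the limit of small noise. Measuring all $n$ states is an output with Lipschitz constant one and gain one. The decisive condition is
\begin{equation}\label{eq:dini}
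\int_0^1\frac{\omega(t)}{t}\,\mathrm dt<\infty .
\end{equation}
It holds, for instance, for H\"older continuous velocities. Our results are as follows.
\begin{enumerate}[(i)]
\item Under~\eqref{eq:dini}, for every $\gamma>1$ there is one function $h:\R^n\to\R$ with Lipschitz constant one and noise gain at most $\gamma$, for all DAEs with $n$ states simultaneously (Theorem~\ref{Thm:suff}). The estimator uses an arbitrarily short window of the output and no model. The admissible noise level depends on the window and on the a priori bounds.
\item Consider a linear DAE, or a Lipschitz DAE of the class~\eqref{eq:semi}, with $m$ free variables and at least one trajectory as above. Let the a priori bounds be wide enough and $1\le p<m$. Then the infimum of the noise gain over $p$ outputs with Lipschitz constant one is $1$ if~\eqref{eq:dini} holds and $\infty$ otherwise. With $p$ continuously differentiable outputs the gain is infinite for every $\omega$ (Theorem~\ref{Thm:dich}).
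\end{enumerate}

Section~\ref{Sec:prel} contains the definitions and an algebraic lemma. The output is constructed in Section~\ref{Sec:cand}, and the main theorems are proved in Sections~\ref{Sec:suff} and~\ref{Sec:nec}. Examples follow in Section~\ref{Sec:ex}. Section~\ref{Sec:lit} relates the results and methods to earlier work, and Section~\ref{Sec:comp} discusses computation and limitations.

\subsection{Nomenclature}

\begin{tabular}{ll}
$\|x\|$ & the maximum norm of $x\in\R^n$; all Lipschitz constants refer to it;\\
$\Ball(x,r)$ & the closed ball of radius $r$ around $x$ in this norm;\\
$\|x\|_I$ & $\sup_{t\in I}\|x(t)\|$ for a function $x$ on an interval $I$;\\
$\cC^k(X\to Y)$ & the $k$ times continuously differentiable maps, $\cC=\cC^0$;\\
$g'(x)$ & the Jacobian of $g$ at $x$;\\
$|S|$ & the Lebesgue measure of a set $S$.
\end{tabular}

\section{Preliminaries}\label{Sec:prel}

We consider systems
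\begin{equation}\label{eq:sys}
\ddt Ex(t)=f(x(t),u(t)),\qquad y(t)=H(x(t))+\nu(t),
\end{equation}
where $E\in\R^{l\times n}$, the maps $f$ and $H:\R^n\to\R^p$ are continuous, $u$ is a fixed known input and $\nu$ is continuous measurement noise. As in~\cite{BL20}, solutions $x$ are continuously differentiable. Nothing is assumed about the index or about uniqueness of solutions.

\begin{Def}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at zero. It is a \emph{Dini modulus} if~\eqref{eq:dini} holds. For $R\ge1$ and a compact interval $I$, let $\cK_{\omega,R}(I)$ be the set of all $x\in\cC^1(I\to\R^n)$ with
\[
\forall\,s,t\in I:\quad \|x(t)\|\le R,\quad R^{-1}\le\|\dot x(t)\|\le R,\quad \|\dot x(t)-\dot x(s)\|\le R\,\omega(|t-s|).
\]
\end{Def}

By the Arzel\`a--Ascoli theorem, $\cK_{\omega,R}(I)$ is compact in $\cC^1(I\to\R^n)$. Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$.

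\begin{Def}\label{Def:gain}
Fix $\omega$, $R$ and $0<\tau<T$, and let $\fB$ be the set of solutions of the DAE in~\eqref{eq:sys} which belong to $\cK_{\omega,R}([0,T])$. An \emph{estimator} assigns to each $y\in\cC([0,T]\to\R^p)$ a function $\hat x_y:[\tau,T]\to\R^n$ such that $\hat x_y(t)$ depends only on $y|_{[0,t]}$. With the infimum taken over all estimators, set
\[
\cE_H(\delta):=\inf\ \sup\big\{\|\hat x_{H\circ x+\nu}-x\|_{[\tau,T]}\ \big|\ x\in\fB,\ \|\nu\|_{[0,T]}\le\delta\big\}.
\]
The \emph{noise gain} of $H$ and the \emph{optimal noise gain with $p$ outputs} are
\[
\Gamma(H):=\limsup_{\delta\searrow0}\frac{\cE_H(\delta)}{\delta},\qquad
\Gamma_p:=\inf\{\Gamma(H)\mid H:\R^n\to\R^p\text{ is $1$-Lipschitz}\}.
\]
\end{Def}

The normalization in $\Gamma_p$ excludes a mere amplification of the output. Two outputs at distance at most $2\delta$ can both be perturbed into their mean. Hence
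\begin{equation}\label{eq:two}
x,z\in\fB,\quad \|H\circ x-H\circ z\|_{[0,T]}\le2\delta\quad\Longrightarrow\quad \cE_H(\delta)\ge\tfrac12\|x-z\|_{[\tau,T]}.
\end{equation}

For $E,A\in\R^{l\times n}$ the first \emph{Wong sequence} is given by $\cV^0=\R^n$ and the preimages $\cV^{i+1}=A^{-1}(E\cV^i)$. It decreases to the \emph{Wong limit} $\cV^*$, which satisfies $A\cV^*\subseteq E\cV^*$, see~\cite{BT12}. We call $\dim(\cV^*\cap\ker E)$ the \emph{number of free variables}. The parametrization of solutions in the proof of Theorem~\ref{Thm:dich} explains the name.

We close this section with a lemma on linear measurements whose labels have been lost.

\begin{Lem}\label{Lem:rows}
Let the entries of $\lambda_1,\dots,\lambda_N\in\R^{1\times q}$ be algebraically independent over $\Q$, and let $\zeta\in\R^q\setminus\{0\}$.
\begin{enumerate}[a)]
\item At most $2q$ indices $i$ satisfy $\lambda_i\zeta=\lambda_k\zeta$ for some $k\ne i$.
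\item If $\zeta'\ne\zeta$, then at most $5q$ indices $i$ satisfy $\lambda_i\zeta\in\{\lambda_1\zeta',\dots,\lambda_N\zeta'\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
We use the following count. Let $w\in\R^q\setminus\{0\}$ have entries in a field $F\subseteq\R$ generated over $\Q$ by $a$ numbers. Let $i_1,\dots,i_s$ be distinct indices such that each $\lambda_{i_j}w$ lies in the field generated by $F$ and the entries of the rows $\lambda_k$ with $k\notin\{i_j,\dots,i_s\}$. Then $s\le a$. Indeed, choose $\kappa$ with $w_\kappa\ne0$ and adjoin to $F$ all entries of all rows, except the $\kappa$th entries of $\lambda_{i_1},\dots,\lambda_{i_s}$. Solving for the omitted entries one after another shows that the resulting field contains them. Comparing transcendence degrees gives $Nq\le a+Nq-s$.

a) The indices in question form classes of size at least two on which $\lambda_i\zeta$ is constant. Discard one index from each class. At least half of the indices remain, and the count applies to them with $w=\zeta$ and $a=q$.

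b) Suppose there are $b$ such indices, and for each choose $\pi(i)$ with $\lambda_i\zeta=\lambda_{\pi(i)}\zeta'$. The count with $w=\zeta-\zeta'$ shows that $\pi$ has at most $q$ fixed points. Discard these and one index from every other cycle of $\pi$. At least $(b-q)/2$ indices remain. They contain no cycle, so they can be ordered such that $\pi(i)$ precedes $i$ whenever both remain. The count with $w=\zeta$ and $F=\Q(\zeta,\zeta')$ gives $(b-q)/2\le2q$.
\end{proof}

\section{Output candidate and its behavior along curves}\label{Sec:cand}

The output is built from finitely many smooth functions $g_i$, each of which nearly measures one coordinate. In step $j$ we modify the current function such that, on a family of thin layers, it has the gradient of the next $g_i$. A moving state keeps crossing such layers, so that every coordinate is read out at every scale. The Dini condition allows the layers to be close enough to each other while their relative widths remain summable.

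Throughout this section we fix $n\in\N$, a Dini modulus $\omega$ and $\eps\in(0,1/8)$.

\paragraph{The functions $g_i$.}
Let $\psi(s)=\sqrt{1+s^2}-1$, $q=n+n(n+1)/2$ and
\[
\Psi:\R^n\to\R^q,\qquad \Psi(x)=\big(x,\ (\psi(x_i+x_k))_{1\le i\le k\le n}\big).
\]
The Jacobian $\Psi'$ is bounded and Lipschitz, $\|\Psi'(x)v\|\ge\|v\|$, and
\begin{equation}\label{eq:psi}
\Psi'(x)v=\Psi'(z)w,\quad v\ne0\qquad\Longrightarrow\qquad x=z.
\end{equation}
To see this, note that the first $n$ components give $v=w$ and that $\psi'$ is injective. If $v_k\ne0$, then the component $(k,k)$ gives $x_k=z_k$. If $v_k=0$, choose $i$ with $v_i\ne0$. The component belonging to $i$ and $k$ gives $x_i+x_k=z_i+z_k$, and again $x_k=z_k$.

Let $N=8qn$ and split $\{1,\dots,N\}$ into $n$ groups of size $8q$. Tuples with algebraically independent entries are dense. We may therefore choose $\lambda_1,\dots,\lambda_N$ as in Lemma~\ref{Lem:rows} such that, for $i$ in group $\kappa$, the row $\lambda_i$ is as close as we wish to $1-\eps$ times the $\kappa$th unit row. For a sufficiently close choice, the functions $g_i:=\lambda_i\Psi$ satisfy
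\begin{equation}\label{eq:g}
|g_i'(x)e-(1-\eps)e_\kappa|\le\eps\|e\|,\qquad |(g_i'(x)-g_i'(z))e|\le\|x-z\|\,\|e\|
\end{equation}
for all $x,z,e\in\R^n$. In particular, $g_i$ is $1$-Lipschitz, and $g_i(0)=0$.

On the unit sphere of $\R^q$, the $(N-2q)$th largest of the $N$ numbers $\min_{k\ne i}|(\lambda_i-\lambda_k)\zeta|$ depends continuously on $\zeta$. It is positive by Lemma~\ref{Lem:rows}~a). Hence there is $c\in(0,1]$ such that, for all $\xi,v\in\R^n$, at least $N-2q$ indices $i$ satisfy
\begin{equation}\label{eq:sep}
\forall\,k\in\{1,\dots,N\}\setminus\{i\}:\quad |g_i'(\xi)v-g_k'(\xi)v|\ge c\|v\|.
\end{equation}
We call these indices \emph{separated at $(\xi,v)$}. We extend the family periodically by $g_{j+N}:=g_j$.

\paragraph{The scales.}
Set
\[
\Lambda:=\frac{1000}{c\,\eps},\qquad r_j:=\Lambda^{-j},\qquad \rho_j:=r_j/\eps,\qquad j\in\N .
\]
By~\eqref{eq:dini} and monotonicity of $\omega$, the numbers $b_j:=\omega(\Lambda^{-j/2})+\Lambda^{-j/2}$ are summable. Choose $\theta_j>0$ with
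\[
\sum_{j\ge1}\theta_j\le\Lambda^{-1},\qquad \theta_j/b_j\to\infty,
\]
for example a small multiple of $b_j(\sum_{k\ge j}b_k)^{-1/2}$. Put $d_j:=2r_j/\theta_j$. For large $j$ we have $d_j\le\Lambda^{-j/2}$ and thus $\omega(d_j)\le b_j$. Consequently,
\begin{equation}\label{eq:scales}
d_j\to0,\qquad d_j\,\omega(d_j)/r_j\to0 .
\end{equation}

\paragraph{The recursion.}
Let $\chi_j(s)$ be the integral from $0$ to $s$ of the indicator function of $d_j\Z+[-r_j,r_j]$. This staircase function is nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{eq:chi}
|\chi_j(s)-\chi_j(s')|\le\theta_j|s-s'|+2r_j .
\end{equation}
Define
\begin{equation}\label{eq:rec}
h_0:=g_N,\qquad h_j:=h_{j-1}-\chi_j\circ(h_{j-1}-g_j),\quad j\in\N .
\end{equation}
On a connected set where $\dist(h_{j-1}-g_j,d_j\Z)\le r_j$, the function $h_j-g_j$ is constant. On a connected set where this distance is at least $r_j$, the function $h_j-h_{j-1}$ is constant.

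\begin{Lem}\label{Lem:conv}
The functions $h_j$ are $1$-Lipschitz and converge locally uniformly to a $1$-Lipschitz function $h=h_\infty$. For $j\in\N_0$, $j\le k\le\infty$ and $x,z\in\R^n$ we have
\begin{equation}\label{eq:tail}
|(h_k-h_j)(z)-(h_k-h_j)(x)|\le2\Lambda^{-1}\|z-x\|+4r_{j+1}.
\end{equation}
\end{Lem}

\begin{proof}
The difference quotients of $\chi_j$ lie in $[0,1]$. Hence for all $x,z$ there is $\alpha\in[0,1]$ with
\begin{equation}\label{eq:convex}
h_j(z)-h_j(x)=(1-\alpha)\big(h_{j-1}(z)-h_{j-1}(x)\big)+\alpha\big(g_j(z)-g_j(x)\big).
\end{equation}
By induction, $h_j$ is $1$-Lipschitz and $h_j(0)=0$. By~\eqref{eq:chi}, the increment of $h_j-h_{j-1}$ between $x$ and $z$ has absolute value at most $2\theta_j\|z-x\|+2r_j$. Summation gives the convergence and~\eqref{eq:tail}.
\end{proof}

The function $h$ is our output candidate. The next two lemmas use an elementary observation.
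\begin{enumerate}
\item[(C)] Let $s$ be a monotone Lipschitz function on a bounded interval $J$, with $0<a\le|\dot s|\le b$ almost everywhere, and let $0<w\le d/2$. Then $\{t\in J\mid\dist(s(t),d\Z)\le w\}$ is a union of at most $b|J|/d+2$ intervals, each of length at most $2w/a$.
\end{enumerate}
The first lemma states that a nearly straight arc crosses layers of almost all $g_i$, and that parts of these crossings survive all later steps.

\begin{Lem}\label{Lem:vis}
For $j\in\N_0$ let $D_j:=\max\{d_{j+1},\dots,d_{j+N}\}$ and $L_j:=32D_j/c$. Let $I$ be a compact interval, $x\in\cC^1(I\to\R^n)$ and $\xi,v\in\R^n$ such that
\[
|I|\,\|v\|\ge L_j,\qquad \|x-\xi\|_I\le c/8,\qquad \|\dot x-v\|_I\le c\|v\|/8 .
\]
Then for all but at most $2q+1$ indices $i\in\{1,\dots,N\}$ there is a set $G\subseteq I$ of positive measure such that
\begin{equation}\label{eq:vis}
\forall\,t\in G\ \ \forall\,k>j+N:\quad h_k-g_i\ \text{ is constant on }\ \Ball(x(t),\rho_k).
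\end{equation}
\end{Lem}

\begin{proof}
After shrinking $I$ we may assume $|I|\,\|v\|=L_j$. We have $\|\dot x\|_I\le2\|v\|$, and~\eqref{eq:g} gives $|\ddt g_k(x(t))-g_k'(\xi)v|\le c\|v\|/4$ for all $k$. If $i$ is separated at $(\xi,v)$ and $k\not\equiv i \pmod N$, it follows that
\begin{equation}\label{eq:trans}
\forall\,t\in I:\quad \tfrac12c\|v\|\le\big|\ddt(g_i-g_k)(x(t))\big|\le4\|v\|.
\end{equation}
In particular, $(g_i-g_k)\circ x$ is strictly monotone.

\emph{Step 1: Crossing a layer.} Let $I'$ be the left half of $I$. For an index $i$ let $k_0\in\{j+1,\dots,j+N\}$ be congruent to $i$ modulo $N$. Call $i$ \emph{crossed} if $(h_{k_0-1}-g_i)(x(t))\in d_{k_0}\Z$ for some $t\in I'$. If $i$ is not crossed, then the increment of $(h_{k_0-1}-g_i)\circ x$ over $I'$ has absolute value at most $D_j$. By~\eqref{eq:tail}, that of $(h_j-g_i)\circ x$ has absolute value at most
\[
D_j+2\Lambda^{-1}L_j+4r_{j+1}\le3D_j .
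\]
If two separated indices $i\ne i'$ were not crossed, the increment of $(g_i-g_{i'})\circ x$ would be at most $6D_j$ in absolute value. By~\eqref{eq:trans} it is at least $cL_j/4=8D_j$. Hence all but at most $2q+1$ indices are separated and crossed.

\emph{Step 2: Avoiding the later layers.} Let $i$ be separated and crossed at $t_1\in I'$, and write $r:=r_{k_0}$. Since $h_{k_0-1}-g_i$ is $2$-Lipschitz, $h_{k_0}-g_i$ is constant on $\Ball(x(t_1),r/2)$. Let
\[
G_{k_0}:=\big[t_1,\ t_1+r/(8\|v\|)\big]\subseteq I .
\]
For $k>k_0$ we construct finite unions of intervals $G_k\subseteq G_{k-1}$ such that $h_k-g_i$ is constant on $\Ball(x(t),\rho_k)$ for each $t\in G_k$.

Suppose $G_{k-1}$ is given. For $t\in G_{k-1}$ the function $h_{k-1}-g_i$ is constant on $\Ball(x(t),\rho_k)$. For $k=k_0+1$ this follows from $\|x(t)-x(t_1)\|\le r/4$ and $\rho_k\le r/4$, and for larger $k$ from $\rho_k\le\rho_{k-1}$. If $k\equiv i\pmod N$, then~\eqref{eq:rec} shows that we can take $G_k=G_{k-1}$.

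Otherwise set $s:=(h_{k-1}-g_k)\circ x$ and obtain $G_k$ by deleting from $G_{k-1}$ all $t$ with $\dist(s(t),d_k\Z)\le3\rho_k$. For a remaining $t$ we have $\dist(h_{k-1}-g_k,d_k\Z)\ge\rho_k\ge r_k$ on $\Ball(x(t),\rho_k)$. Thus $h_k-h_{k-1}$, and hence $h_k-g_i$, is constant on this ball.

\emph{Step 3: The deleted measure.} On each interval of $G_{k-1}$ the function $(h_{k-1}-g_i)\circ x$ is locally constant, so $s$ differs from $(g_i-g_k)\circ x$ by a constant. Moreover, $3\rho_k\le d_k/2$ because $\theta_k\le\eps/3$. Suppose $G_{k-1}$ consists of at most $P_{k-1}$ intervals. By~\eqref{eq:trans} and~(C), step $k$ deletes at most $2P_{k-1}+r/(2d_k)$ intervals, each of length at most $12\rho_k/(c\|v\|)$. Therefore the recursion
\[
P_{k_0}=1,\qquad P_k=3P_{k-1}+r/d_k
\]
bounds both the number of intervals of $G_k$ and the number of intervals deleted in step $k$. We have $r_kP_k=3\Lambda^{-1}r_{k-1}P_{k-1}+r\theta_k/2$, and summation gives $\sum_{k>k_0}r_kP_k\le7r/\Lambda$. The total deleted measure is thus at most
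\[
\frac{12}{c\,\eps\|v\|}\cdot\frac{7r}{\Lambda}=\frac{84\,r}{1000\|v\|}<|G_{k_0}| .
\]
So $G:=\bigcap_kG_k$ has positive measure, and it satisfies~\eqref{eq:vis}.
\end{proof}

The second lemma shows that the slopes of the $g_i$ are not averaged in the limit.

\begin{Lem}\label{Lem:pure}
Let $I$ be a compact interval, $x\in\cC^1(I\to\R^n)$ and $\eta>0$. Let $\sigma_1,\dots,\sigma_N\in\R$ be such that any two are equal or at least $4\eta$ apart, and $|\ddt g_i(x(t))-\sigma_i|\le\eta$ on $I$ for all $i$. Then there are functions $a_k,a:I\to\{\sigma_1,\dots,\sigma_N\}$, $k\in\N_0$, such that for almost all $t$ we have $a_k(t)\to a(t)$ and
\[
\big|\ddt h_k(x(t))-a_k(t)\big|\le\eta\quad\text{for all }k,\qquad \big|\ddt h(x(t))-a(t)\big|\le\eta .
\]
\end{Lem}

\begin{proof}
Extend $\sigma_k$ periodically, and set $b:=2\|\dot x\|_I$ and $a_0:=\sigma_N$. Suppose $a_{k-1}$ is constant on each interval of a partition of $I$ into at most $P_{k-1}$ intervals, where $P_0=1$. Let $J$ be one of them and $\sigma$ the value of $a_{k-1}$ on it.

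If $\sigma=\sigma_k$, put $a_k=\sigma$ on $J$. The required bound follows from~\eqref{eq:convex}. If $\sigma\ne\sigma_k$, then $s:=(h_{k-1}-g_k)\circ x$ satisfies $|\dot s-(\sigma-\sigma_k)|\le2\eta$ almost everywhere on $J$. So $s$ is monotone there and $2\eta\le|\dot s|\le b$. Put $a_k=\sigma_k$ where $\dist(s,d_k\Z)\le r_k$, and $a_k=\sigma$ elsewhere in $J$. The required bound follows from the two properties stated after~\eqref{eq:rec}.

By~(C), $a_k$ differs from $a_{k-1}$ on at most $2P_{k-1}+b|I|/d_k$ intervals, each of length at most $r_k/\eta$. We may thus take $P_k=5P_{k-1}+2b|I|/d_k$, and then $|\{a_k\ne a_{k-1}\}|\le r_kP_k/\eta$. Since
\[
r_kP_k=5\Lambda^{-1}r_{k-1}P_{k-1}+b|I|\theta_k ,
\]
these measures are summable. By the Borel--Cantelli lemma, $a_k(t)$ is eventually constant for almost all $t$, and we call the limit $a(t)$. The last assertion follows by passing to the limit in
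\[
\Big|h_k(x(t'))-h_k(x(t))-\int_t^{t'}a_k(s)\,\mathrm ds\Big|\le\eta|t'-t|
\]
and differentiating.
\end{proof}

\section{Sufficient conditions for state estimation with one output}\label{Sec:suff}

The gain estimate concerns trajectories which are close to each other. The following lemma rules out that distant trajectories have the same output.

\begin{Lem}\label{Lem:inj}
Let $h$ be as in Section~\ref{Sec:cand}, and let $x,z$ be continuously differentiable curves on an interval of positive length with $h\circ x=h\circ z$. Then $x(t_0)=z(t_0)$ whenever $\dot x(t_0)\ne0$.
\end{Lem}

\begin{proof}
Suppose $\dot x(t_0)\ne0$ and $x(t_0)\ne z(t_0)$. Let $\zeta:=\Psi'(x(t_0))\dot x(t_0)$ and $\zeta':=\Psi'(z(t_0))\dot z(t_0)$. Then $\zeta\ne0$, and $\zeta'\ne\zeta$ by~\eqref{eq:psi}. Put $\sigma_i=\lambda_i\zeta$ and $\sigma_i'=\lambda_i\zeta'$. Choose $\eta>0$ such that any two of these $2N$ numbers are equal or at least $4\eta$ apart.

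On a sufficiently short interval $I\ni t_0$, Lemma~\ref{Lem:pure} applies to $x$ with the $\sigma_i$ and to $z$ with the $\sigma_i'$. Call the limit functions $a$ and $a'$. Since $h\circ x=h\circ z$, we have $|a-a'|\le2\eta$, and hence $a=a'$, almost everywhere.

For short $I$ and large $j$, Lemma~\ref{Lem:vis} also applies, with $\xi=x(t_0)$ and $v=\dot x(t_0)$. As $N>7q+1$, Lemma~\ref{Lem:rows}~b) shows that some index $i$ with $\sigma_i\notin\{\sigma_1',\dots,\sigma_N'\}$ satisfies~\eqref{eq:vis} on a set $G$ of positive measure. On $G$ we have $\ddt h_k(x(t))=\ddt g_i(x(t))$ for all large $k$. Thus $a_k=\sigma_i$ for large $k$, and $a=\sigma_i$, almost everywhere on $G$. This contradicts $a=a'$.
\end{proof}

\begin{Thm}\label{Thm:suff}
Let $n\in\N$, let $\omega$ be a Dini modulus and let $\gamma>1$. Then there is a $1$-Lipschitz function $h:\R^n\to\R$ with the following property. For all $\tau>0$ and $R\ge1$ there is $\delta_0>0$ such that, with $\cK:=\cK_{\omega,R}([0,\tau])$:
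\begin{enumerate}[a)]
\item All $x,z\in\cK$ with $\|h\circ x-h\circ z\|_{[0,\tau]}\le2\delta_0$ satisfy
\[
\|h\circ x-h\circ z\|_{[0,\tau]}\le\|x-z\|_{[0,\tau]}\le\gamma\,\|h\circ x-h\circ z\|_{[0,\tau]} .
\]
\item There is a map $\Phi:\cC([0,\tau]\to\R)\to\R^n$ such that
\[
\|\Phi(h\circ x+\nu)-x(\tau)\|\le\gamma\,\|\nu\|_{[0,\tau]}
\]
for all $x\in\cK$ and all continuous $\nu$ with $\|\nu\|_{[0,\tau]}\le\delta_0$.
\end{enumerate}
In particular, $\Gamma(h)\le\gamma$ for every DAE in~\eqref{eq:sys}, every input and all $R,\tau,T$.
\end{Thm}

\begin{proof}
Choose $\eps$ with $1-8\eps=\gamma^{-1}$ and let $h$ be the function from Section~\ref{Sec:cand}.

\emph{Step 1:} We show that there is $M_0>0$ such that the second inequality in a) holds for all $x,z\in\cK$ with $0<M:=\|z-x\|_{[0,\tau]}<M_0$. Below, ``for small $M$'' is uniform in $x,z\in\cK$.

For small $M$ there is $k>N$ with $\rho_{k+1}<M\le\rho_k$. Put $j:=k-N-1$ and $\ell:=RL_j$. Since $r_{j+1}=\Lambda^{N+1}r_{k+1}\le\Lambda^{N+1}M$, it follows from~\eqref{eq:scales} and concavity of $\omega$ that
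\begin{equation}\label{eq:ell}
\ell\to0\quad\text{and}\quad \ell\,\omega(\ell)/M\to0\qquad\text{as }M\to0 .
\end{equation}
Let $e:=z-x$. For $0<b\le\tau$, the mean value theorem on intervals of length $b$, applied to each component, gives $\|\dot e\|_{[0,\tau]}\le2M/b+2R\,\omega(b)$. With $b=4\ell/\eps$ we obtain, for small $M$,
\[
\ell\,\|\dot e\|_{[0,\tau]}\le\frac{\eps M}{2}+\frac{8R}{\eps}\,\ell\,\omega(\ell)\le\eps M .
\]
Choose $t_0$ and $\kappa$ with $|e_\kappa(t_0)|=M$, and a compact interval $I\subseteq[0,\tau]$ of length $\ell$ containing $t_0$. Then $|e_\kappa|\ge(1-\eps)M$ on $I$.

With $\xi=x(t_0)$ and $v=\dot x(t_0)$ we have $|I|\,\|v\|\ge L_j$, $\|x-\xi\|_I\le R\ell$ and $\|\dot x-v\|_I\le R^2\omega(\ell)\|v\|$. So Lemma~\ref{Lem:vis} applies for small $M$. Group $\kappa$ has more than $2q+1$ members. Hence there are an index $i$ in this group and $t\in I$ such that $h_k-g_i$ is constant on $\Ball(x(t),\rho_k)$. This ball contains $z(t)$. Using~\eqref{eq:tail}, \eqref{eq:g} and $r_{k+1}<\eps M$, we find
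\begin{align*}
|h(z(t))-h(x(t))|&\ge|g_i(z(t))-g_i(x(t))|-2\Lambda^{-1}M-4r_{k+1}\\
&\ge\big((1-\eps)^2-\eps\big)M-\eps M-4\eps M\ \ge\ (1-8\eps)M .
\end{align*}

\emph{Step 2:} We prove a). The pairs $x,z\in\cK$ with $\|x-z\|_{[0,\tau]}\ge M_0$ form a compact set. On this set $\|h\circ x-h\circ z\|_{[0,\tau]}$ is continuous, and it is positive by Lemma~\ref{Lem:inj}. Hence it exceeds $2\delta_0$ for some $\delta_0>0$. Now Step~1 gives the second inequality in a), and the first one holds because $h$ is $1$-Lipschitz.

\emph{Step 3:} We prove b). For $\kappa=1,\dots,n$ define
\begin{equation}\label{eq:est}
\Phi_\kappa(y):=\min\Big\{z_\kappa(\tau)+\gamma\|h\circ z-y\|_{[0,\tau]}\ \Big|\ z\in\cK,\ \|h\circ z-y\|_{[0,\tau]}\le\delta_0\Big\},
\end{equation}
and $\Phi_\kappa(y):=0$ if no $z$ is feasible. Let $y=h\circ x+\nu$ with $x\in\cK$ and $\delta:=\|\nu\|_{[0,\tau]}\le\delta_0$. Then $x$ is feasible, so $\Phi_\kappa(y)\le x_\kappa(\tau)+\gamma\delta$. Part a) applies to $x$ and any feasible $z$ and gives
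\[
z_\kappa(\tau)\ge x_\kappa(\tau)-\gamma\|h\circ z-y\|_{[0,\tau]}-\gamma\delta .
\]
Hence $\Phi_\kappa(y)\ge x_\kappa(\tau)-\gamma\delta$, which proves b). Finally, the estimator $\hat x_y(t):=\Phi\big(y(t-\tau+\cdot)\big)$ shows that $\Gamma(h)\le\gamma$.
\end{proof}

\begin{Rem}\label{Rem:suff}\
\begin{enumerate}
\item The estimator does not use the actual noise level. It is exact for $t\ge\tau$ if there is no noise, and its error bound does not depend on $T$.
\item By a) and boundedness of $\cK$, the map $x\mapsto h\circ x$ is bi-Lipschitz on all of $\cK$. Its inverse has Lipschitz constant at most $\max\{\gamma,R/\delta_0\}$.
\item Some motion is needed, since for $n\ge2$ no continuous scalar function separates all constant trajectories in a ball. The motion may be supplied externally. If we apply the theorem in $\R^{n+2}$ to $(x(t),\cos t,\sin t)$, with a larger $R$, then no lower bound on $\|\dot x\|$ is required.
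\end{enumerate}
\end{Rem}

\section{Necessity of the Dini condition}\label{Sec:nec}

We first show that, without the Dini condition, a Lipschitz map with too few components is almost constant in some direction along a long thin tube.

\begin{Lem}\label{Lem:tube}
Let $\omega$ be a modulus which violates~\eqref{eq:dini}, let $p<m$, and let $\tilde H:Q_0\to\R^p$ be Lipschitz on an axis-parallel cube $Q_0\subseteq\R\times\R^m$. Let $\eta>0$. Then there are arbitrarily small $\ell>0$ for which one can find $M\in(0,\ell\,\omega(\ell)]$, a compact interval $I$ of length $\ell$ and $a,e\in\R^m$ with $\|e\|=1$ such that
\[
\forall\,t\in I\ \ \forall\,\mu\in[0,M]:\quad (t,a+\mu e)\in Q_0\quad\text{and}\quad\|\tilde H(t,a+\mu e)-\tilde H(t,a)\|\le\eta M .
\]
\end{Lem}

\begin{proof}
Rescaling replaces $\omega$ by $\omega(s\,\cdot)$ for some $s>0$, so we may assume $Q_0=[0,1]^{1+m}$. It suffices to obtain the bound $C\eta M$ with $C$ independent of $\eta$. Let $J:=\partial\tilde H/\partial a$, which exists almost everywhere and is bounded. Write $J_Q$ for its mean over a half-open dyadic cube $Q$, and $|\cdot|_F$ for the Frobenius norm.

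\emph{Step 1: Stopping cubes.} Declare the unit cube a stopping cube. If $S$ is a stopping cube, its \emph{successors} are the maximal dyadic cubes $Q\subset S$ with $|J_Q-J_S|_F>\eta$, and these are again stopping cubes. Summing over the successors $Q$ of $S$, we get
\[
\int_S|J-J_S|_F^2\ \ge\ \sum_Q\int_Q|J-J_S|_F^2\ \ge\ \sum_Q\Big(\int_Q|J-J_Q|_F^2+\eta^2|Q|\Big).
\]
These inequalities telescope over the generations. Hence $\sum_S|S|<\infty$, where the sum runs over all stopping cubes.

\emph{Step 2: A good tube.} Let $\ell_j=2^{-j}$ and let $M_j$ be the largest integer power of two with $M_j\le\ell_j\,\omega(\ell_j)$. We consider only $j$ so large that $M_j\le\ell_j$. Then $M_{j+1}\le M_j/2$, and since~\eqref{eq:dini} fails,
\begin{equation}\label{eq:div}
\sum_jM_j/\ell_j\ge\tfrac12\sum_j\omega(2^{-j})=\infty .
\end{equation}
A \emph{tube of order $j$} is a product of a dyadic interval of length $\ell_j$ and a dyadic $m$-cube of side $M_j$. Fix a power of two $K\ge\max\{1,1/\eta\}$. Call a tube \emph{bad} if it meets a stopping cube $S$ whose side $\sigma_S$ satisfies $M_j/K\le\sigma_S<\ell_j$, and \emph{good} otherwise.

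Such a cube $S$ meets at most $(K\sigma_S/M_j)^m$ tubes of order $j$. Their total volume is at most $K^m|S|\ell_j/\sigma_S$. If all tubes of order $j$ are bad, then these volumes add up to at least one, so that
\[
\frac{M_j}{\ell_j}\le K^m\sum_{S:\ M_j\le K\sigma_S}|S|\,\frac{M_j}{\sigma_S}.
\]
The sum of the right-hand side over all $j$ is at most $2K^{m+1}\sum_S|S|<\infty$. By~\eqref{eq:div}, there are good tubes of arbitrarily high order.

\emph{Step 3: The map on a good tube.} Fix a good tube of order $j$. Let $S$ be the smallest stopping cube which contains the dyadic cube of side $\ell_j$ around the tube. Then $S$ is also the smallest stopping cube containing any given dyadic cube $Q$ of side $M_j/K$ in the tube. Thus $Q$ lies in no successor of $S$, and so $|J_Q-J_S|_F\le\eta$.

Consider a row of consecutive cubes $Q$ of this kind in the direction of the $i$th coordinate of $a$, of total length $L\le M_j$. Integrating $\partial\tilde H/\partial a_i$ over the row shows that the means of $\tilde H$ over its two end faces differ by $L$ times the $i$th column of $J_S$, up to an error of at most $\eta M_j$. Each of these means differs from the values of $\tilde H$ in the adjacent cube by $O(M_j/K)=O(\eta M_j)$. Changing one coordinate of $a$ at a time, we conclude that
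\[
\|\tilde H(t,a')-\tilde H(t,a)-J_S(a'-a)\|\le C\eta M_j
\]
for all $(t,a),(t,a')$ in the closure of the tube. Here $C$ depends only on $m$ and the Lipschitz constant of $\tilde H$. Since $p<m$, there is $e\in\ker J_S$ with $\|e\|=1$. Take for $I$ the closed time interval of the tube, for $a$ the center of its cross-section, and $M=M_j/2$.
\end{proof}

We apply this to DAEs of the form
\begin{equation}\label{eq:semi}
\ddt Ex(t)=Ax(t)+B_0u(t)+Bf_L(x(t),u(t)),\qquad \im B\subseteq E\cV^*,
\end{equation}
where $f_L$ is globally Lipschitz in both arguments, $u$ is Lipschitz on $[0,T]$, and $\cV^*$ is the Wong limit for $E,A$. The condition on $B$ holds for every linear DAE, where $B=0$. It also holds for arbitrary $B$ if $E$ has full row rank, because then $\cV^*=\R^n$. The latter case contains the Lipschitz ODEs with unknown inputs, these inputs being counted as states.

\begin{Thm}\label{Thm:dich}
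Consider a DAE~\eqref{eq:semi} with $m:=\dim(\cV^*\cap\ker E)$ free variables, and let $1\le p<m$. Let $\omega$ be a modulus and $0<\tau<T$. Assume that there is a solution $x_*\in\cK_{\omega,R_0}([0,T])$ for some $R_0$. Then there is $R_1$ such that, for all $R\ge R_1$,
\[
\Gamma_p=\begin{cases}1,&\text{if }\int_0^1\omega(t)\,\mathrm dt/t<\infty,\\[1mm] \infty,&\text{otherwise.}\end{cases}
\]
In the second case $\Gamma(H)=\infty$ for every Lipschitz map $H:\R^n\to\R^p$. In both cases $\Gamma(H)=\infty$ for every $H\in\cC^1(\R^n\to\R^p)$.
\end{Thm}

\begin{proof}
\emph{Step 1: A family of solutions.} Let $W$ be a basis matrix of $\cV^*\cap\ker E$ and $[V,W]$ a basis matrix of $\cV^*$. Then $EV$ has full column rank, and its image $E\cV^*$ contains $A\cV^*$ and $\im B$. Hence, for continuously differentiable $\xi$ and $w$, the function $x_*+V\xi+Ww$ solves~\eqref{eq:semi} if, and only if, $\dot\xi=F(t,\xi,w)$, where $F$ is defined by
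\[
EVF(t,\xi,w)=A(V\xi+Ww)+B\big(f_L(x_*(t)+V\xi+Ww,u(t))-f_L(x_*(t),u(t))\big).
\]
The map $F$ is Lipschitz in all arguments and $F(t,0,0)=0$. (If $V$ has no columns, then $\xi$ is absent.) For $w\in\cC^1([0,T]\to\R^m)$ let $\xi_w$ be the solution on $[0,T]$ with $\xi_w(\tau)=0$, and let $x_w:=x_*+V\xi_w+Ww$. Then $x_0=x_*$, and Gronwall's lemma gives
\begin{equation}\label{eq:gron}
\|\xi_w(t)-\xi_{w'}(t)\|\le C\,\Big|\int_\tau^t\|w(s)-w'(s)\|\,\mathrm ds\Big| .
\end{equation}

Fix $\phi\in\cC^2(\R\to[0,1])$ with maximum one which vanishes outside $(0,1)$. We use constant functions $w=a$ and functions
\begin{equation}\label{eq:bump}
w(t)=a+M\phi\big((t-t_1)/\ell\big)\,e,\qquad \|e\|=1,\quad 0<M\le\ell\,\omega(\ell),\quad I=[t_1,t_1+\ell]\subseteq[\tau,T].
\end{equation}
With $C_0$ depending only on $\phi$, they satisfy $\|\dot w\|_{[0,T]}\le C_0\,\omega(\ell)$ and, by concavity,
\[
\|\dot w(t)-\dot w(t')\|\le C_0\,\omega(\ell)\min\{1,|t-t'|/\ell\}\le C_0\,\omega(|t-t'|).
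\]
As $\|a\|,\ell\to0$, the functions $\xi_w$ and $\dot\xi_w=F(\cdot,\xi_w,w)$ tend to zero uniformly, and $\dot\xi_w$ has a bounded Lipschitz constant. Moreover, $t\le T\omega(t)/\omega(T)$ on $[0,T]$. So there is $R_1$ such that $x_a,x_w\in\cK_{\omega,R_1}([0,T])$ for all sufficiently small $\|a\|$ and $\ell$. For $R\ge R_1$ these solutions belong to $\fB$. As $[V,W]$ is injective, there is $c_0>0$, depending only on this matrix, with
\begin{equation}\label{eq:far}
\|x_w-x_a\|_{[\tau,T]}\ge c_0M .
\end{equation}

\emph{Step 2: The Dini case.} Take $a=0$ in~\eqref{eq:bump}. Then $x_w=x_*$ on $[0,\tau]$. Let $2\delta:=\|x_w-x_*\|_{[\tau,T]}$, which is positive and can be made arbitrarily small. For $1$-Lipschitz $H$, \eqref{eq:two} gives $\cE_H(\delta)\ge\delta$, so $\Gamma_p\ge1$. If $\omega$ is a Dini modulus, then Theorem~\ref{Thm:suff}, used with $H=(h,0,\dots,0)$, gives $\Gamma_p\le1$.

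\emph{Step 3: The case where~\eqref{eq:dini} fails.} Let $H$ be Lipschitz and let $\eta>0$ be small. By~\eqref{eq:gron}, the map
\[
\tilde H(t,a):=H(x_a(t)),\qquad (t,a)\in[\tau,\tau+\eta]\times[0,\eta]^m,
\]
is Lipschitz. Take $\ell\le\eta$, $M$, $I$, $a$ and $e$ from Lemma~\ref{Lem:tube} and define $w$ by~\eqref{eq:bump}. In the following, $C$ is independent of $\eta$, $\ell$ and $M$.

For $t\notin I$ we have $w(t)=a$, and~\eqref{eq:gron} gives $\|x_w(t)-x_a(t)\|\le C\ell M\le C\eta M$. For $t\in I$ consider the constant $a':=w(t)$. Since $\|w-a'\|_{[0,T]}\le M$ and $|t-\tau|\le\eta$, \eqref{eq:gron} gives $\|x_w(t)-x_{a'}(t)\|\le C\eta M$. Lemma~\ref{Lem:tube} gives $\|H(x_{a'}(t))-H(x_a(t))\|\le\eta M$. Altogether, after enlarging $C$,
\[
\|H\circ x_w-H\circ x_a\|_{[0,T]}\le C\eta M .
\]
By~\eqref{eq:two} and~\eqref{eq:far}, $\cE_H(C\eta M/2)\ge c_0M/2$. For fixed $\eta$ this holds for arbitrarily small $M$, so $\Gamma(H)\ge c_0/(C\eta)$. Letting $\eta\to0$ yields $\Gamma(H)=\infty$.

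\emph{Step 4: Differentiable outputs.} Let $H\in\cC^1(\R^n\to\R^p)$. In~\eqref{eq:bump} take $a=0$, $t_1=\tau$, $M=\ell\,\omega(\ell)$ and $e\in\ker\big(H'(x_*(\tau))W\big)$, which is possible since $p<m$. By~\eqref{eq:gron}, $x_w-x_*=Ww+O(\ell M)$ uniformly on $[0,T]$. The function $w$ vanishes outside $[\tau,\tau+\ell]$ and $H'$ is continuous. Hence $\|H\circ x_w-H\circ x_*\|_{[0,T]}=o(M)$ as $\ell\to0$. Now~\eqref{eq:two} and~\eqref{eq:far} give $\Gamma(H)=\infty$.
\end{proof}

\begin{Rem}\
\begin{enumerate}
\item The lower bounds rest on~\eqref{eq:two} only. They therefore also hold for noncausal estimators which know the model and the noise level.
\item Step 3 applies without change to outputs $H(t,x)$ which are Lipschitz in $(t,x)$. An external signal as in Remark~\ref{Rem:suff} thus cannot replace the Dini condition.
\end{enumerate}
\end{Rem}

\section{Examples}\label{Sec:ex}

The first example illustrates Theorem~\ref{Thm:dich}.

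\begin{Ex}
Take the series RLC circuit from~\cite[Ex.~6.3]{BL20}, with unit resistance and inductance, and suppose that both the capacitor characteristic and the source are unknown. Let $x_1,\dots,x_4$ be the charge, the flux, the capacitor voltage and the source voltage. The remaining equations are
\[
\ddt\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix}x(t)=\begin{bmatrix}0&1&0&0\\0&-1&-1&1\end{bmatrix}x(t).
\]
Here $\cV^*=\R^4$ and $m=2$. The smooth solution $x_*(t)=(\sin t,\cos t,0,\cos t-\sin t)$ has nowhere vanishing velocity, so Theorem~\ref{Thm:dich} applies with $p=1$ and any modulus. For $\beta>0$ let
\[
\omega_\beta(t)=\big(\log(1/t)\big)^{-\beta},\qquad 0<t\le e^{-\beta-1},
\]
extended by $\omega_\beta(0)=0$ and by a constant to the right. This is a modulus, and it satisfies~\eqref{eq:dini} exactly for $\beta>1$. For large $R$ we obtain $\Gamma_1=1$ if $\beta>1$ and $\Gamma_1=\infty$ if $\beta\le1$. Every continuously differentiable scalar output has infinite gain.
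\end{Ex}

The second example concerns the condition $n\le l+p$.

\begin{Ex}\label{Ex:count}
Let $n\ge4$ and let $h$ be the function from Section~\ref{Sec:cand}. The system
\[
\dot x_1(t)=1,\qquad 0=h(x(t))-u(t),\qquad y(t)=x_1(t)
\]
has a Lipschitz nonlinearity and a linear output. It belongs to the class studied in~\cite{BL20}, with $l+p=3<n$. Every continuously differentiable curve with $\dot x_1=1$ is a solution for a suitable input. By Lemma~\ref{Lem:inj}, two solutions with the same input coincide. Hence a copy of the system, without innovations, is an asymptotic observer in the sense of~\cite[Def.~2.3]{BL20}. By Theorem~\ref{Thm:suff}, solutions in $\cK_{\omega,R}([0,\tau])$ even depend Lipschitz continuously on $u$.
\end{Ex}

\section{Comparison with the literature}\label{Sec:lit}

The rank condition in~\cite[Lem.~3.2]{BL20}, and with it $n\le l+p$, is not necessary in the generality stated there. The reason is that the nonlinearity can constrain variables which are free in the linear part. This already happens for $0=\|x\|$, an equation with a single solution. Example~\ref{Ex:count} shows that it also happens robustly and with arbitrarily many unknown signals. The sufficient conditions of~\cite{BL20} are not affected. Theorem~\ref{Thm:dich} gives two settings in which a count is necessary for finite gain, namely continuously differentiable outputs and moduli which violate~\eqref{eq:dini}. The designs in~\cite{Be19,BL20,GTD18,LH06,ST26} address a different task, since the output is given there, whereas we choose it.

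In~\cite{Ae81,GK96,Ta81} the dynamics are known and the unknown is finite-dimensional. The same holds for the stable delay embeddings of~\cite{EYWR18}. The closest qualitative result for infinite-dimensional sets of trajectories is the Bebutov--Kakutani theorem~\cite{Ka68}. It embeds a flow on a compact metric space into the shift on scalar signals, provided that its fixed points embed into the line. Gutman, Jin and Tsukamoto~\cite{GJT19} showed that the signals can be taken Lipschitz in time. Applied to a space of trajectories, these theorems give a topological embedding by an observable that may depend on the entire trajectory. The output in Theorem~\ref{Thm:suff} depends on the present state only, and it is nearly isometric at small distances. To our knowledge, neither this gain estimate nor the Dini threshold has appeared before.

Several ingredients of the proofs are adapted from other areas. The idea behind~\eqref{eq:rec} is time-division multiplexing, driven here by the motion of the state. Lipschitz functions whose gradients switch between prescribed fields are known in nonsmooth analysis, see~\cite{BMW97}. What we need in addition is the quantitative control along every curve in Lemma~\ref{Lem:vis}. Lemma~\ref{Lem:rows}~b) is a variant, for sets without multiplicities, of the unlabeled sensing theorem of~\cite{UHV18}. Formula~\eqref{eq:est} is a localized McShane extension~\cite{Mc34}, and~\eqref{eq:two} is the usual two-point bound of optimal recovery. The stopping cubes in Lemma~\ref{Lem:tube} are a standard tool of quantitative differentiation, cf.~\cite{DS93,Jo88}. Counting the tubes which they meet produces the Dini sum.

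\section{Computational aspects}\label{Sec:comp}

Once the rows $\lambda_i$ and the constant $c$ are fixed, the output can be evaluated by the scalar recursion~\eqref{eq:rec}. The proof of Lemma~\ref{Lem:conv} shows that stopping after $j$ steps causes an error of at most $\eta_j:=2\sum_{k>j}(R\theta_k+r_k)$ on $\Ball(0,R)$. Suppose that $h_j\circ x$ is measured with noise at most $\delta$, on a grid of mesh $\Delta$ which contains the ends of the window. The piecewise linear interpolant of the data is within $\delta+\eta_j+R\Delta$ of $h\circ x$. If this number is at most $\delta_0$, then~\eqref{eq:est} has an error of at most $\gamma(\delta+\eta_j+R\Delta)$. For a positive target accuracy, finitely many steps and samples therefore suffice.

Nevertheless, Theorem~\ref{Thm:suff} determines what is possible and does not yet give a practical design. The output must have access to all states that are to be estimated, and the noise is measured by its amplitude. The threshold $\delta_0$ comes from a compactness argument and must be expected to be very small. Moreover, \eqref{eq:est} is a nonconvex minimization over curves, and we have not constructed a recursive observer with the same gain. Explicit bounds for $\delta_0$ and efficient estimators remain open.

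\end{document}
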